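# Interventional Causal Discovery without Positivity: A Sharp Threshold for Deterministic Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervening on every variable, one at a time, identifies a causal graph when all probabilities are positive. The method ENCO (Lippe et al., 2022) uses such data and is also reported to recover deterministic mechanisms, on a benchmark of random lookup tables with at most three parents. In this paper, we ask whether the number three matters, and show that it does. Over large alphabets, interventions on up to $t$ variables at a time identify almost every model of in-degree at most $d$ if and only if $d\le 2t+1$. Single-variable interventions thus handle three parents, can fail with constant probability for four, and can do no better than guessing for five. Deterministic and stochastic variables may be mixed arbitrarily. For a given graph, we determine which other graphs reproduce its data, and give an exact matching criterion for which edges can be seen. Deciding this criterion is NP-complete.

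## 1 Introduction

Interventions are the standard remedy for the ambiguities of observational causal discovery (Eberhardt et al., 2006; Hauser & Bühlmann, 2012). For strictly positive distributions, they even remove the need for faithfulness. Dividing the observational distribution by the distribution under an intervention on $X_j$ reveals the mechanism of $X_j$. This argument breaks down for deterministic variables, because most configurations of the parents may never occur.

ENCO (Lippe et al., 2022) learns a graph from single-variable interventions and lists deterministic variables among the cases it handles. Its dedicated experiment (Appendix D.4 of that paper) fills each mechanism with random output categories, allows at most three parents, and recovers the graphs with few errors. This suggests that determinism causes trouble only for specially constructed mechanisms. It also raises a question that comes before any choice of algorithm: *for random deterministic mechanisms, do the interventional distributions determine the graph at all?*

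In this work, we answer this question for interventions of any size. Several random functions of the same variable form an error-correcting code, and an intervention acts like a corrupted symbol. If the code is long enough, the variable can be decoded in every experiment, and an edge leaving it can be replaced by the decoder.

We make four contributions. Firstly, we characterize all graphs that reproduce the interventional data. Secondly, we give an exact graphical criterion for when a set of variables determines another across all experiments. Thirdly, we prove the threshold $d\le 2t+1$, which places the ENCO benchmark at the largest in-degree for which a general guarantee is possible. Fourthly, we show that deciding whether a given edge is visible is NP-complete.

## 2 Background and Related Work

### 2.1 Causal graphical models

A causal graphical model (CGM) consists of a directed acyclic graph (DAG) $G$ on $V=\{1,\dots,N\}$ and a conditional distribution $p(x_v\mid x_{\mathrm{pa}(v)})$ for each node. All variables take values in $[q]=\{1,\dots,q\}$, with $q\ge2$. A perfect intervention replaces the conditionals of its targets by distributions that ignore the parents. We write $\mathrm{nd}(j)$ for the non-descendants of $j$ in $G$, excluding $j$ itself.

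### 2.2 Causal structure learning with deterministic variables

**Observational methods.** D-separation (Geiger et al., 1990) describes the independencies that hold for *all* choices of deterministic mechanisms. Chen & Darwiche (2024) build on it to identify causal effects in a known graph. Yang et al. (2022) and Li et al. (2024) learn graphs with deterministic relations from observations. In the positive case, almost every distribution is faithful (Meek, 1995). By contrast, we find that almost all deterministic mechanisms can exhibit functional dependencies that D-separation does not predict, and that these can survive interventions.

**Interventional methods.** Guarantees such as that of Brouillard et al. (2020) assume positivity and a form of faithfulness. Mazaheri et al. (2026) weaken faithfulness: with $k$ targets, their algorithm removes a spurious edge if a vertex cut of size below $k$ separates its endpoints. Closest to our question, Akutsu et al. (2003) study Boolean networks of in-degree $d$ in the worst case. They use $O(N^{2d})$ experiments with up to $2d$ targets, and show that $\Omega(N^d)$ experiments of bounded size are necessary. For typical acyclic models over large alphabets and $d\ge2$, we need only $\lfloor d/2\rfloor$ targets, and hence $O(N^{\lfloor d/2\rfloor})$ target sets.

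**Techniques.** Compton et al. (2022) analyze random functions over large alphabets for entropic causal inference. Splitting a discrepancy between two sets of $t$ errors is the classical minimum-distance argument, extended to networks by Yeung & Cai (2006). Our moment calculation follows the one for small subgraphs of random graphs (Bollobás, 1981). The scheduling gadget in Appendix D is modeled on hardness proofs for weighted graph orientation (Asahiro et al., 2011).

## 3 Identifying Deterministic Mechanisms

### 3.1 Scope and Assumptions

We make three assumptions.

1. All variables are observed. A set $R$ of nodes, containing all roots, is *stochastic*, and the remaining nodes are *deterministic*. The learner knows neither $R$ nor the causal order.
2. Each mechanism is a random table with one *cell* per parent configuration, and all cells are independent. A cell of a deterministic node $v$ holds a uniform value $f_v(x_{\mathrm{pa}(v)})\in[q]$. A cell of a stochastic node holds a strictly positive probability vector, drawn from any law without atoms.
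3. For a given $t\ge1$, the learner receives $\mathcal D_t=(p_I)_{|I|\le t}$. Here $p_I$ is the exact joint distribution when the targets $I\subseteq V$ are set independently and uniformly.

The case $I=\emptyset$ is the observational distribution. Conditioning $p_I$ on its targets gives the effect of every fixed setting of them, so other perfect interventions on at most $t$ targets add no information. A DAG $H$ *fits* if some CGM on $H$, with arbitrary conditionals, has the same $\mathcal D_t$.

Probabilities refer to the draw of the tables. Asymptotic notation refers to $q\to\infty$ with $(G,R,t)$ fixed.

### 3.2 Overview

A *run* prescribes a value for every stochastic node and for a set of *overridden* deterministic nodes. All other values are read from the tables. Let $\mathcal X_t$ be the set of outcomes of runs with at most $t$ overrides. This is the union of the supports of the $p_I$.

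A *witness* for $(S,i)$ is a pair $x,x'\in\mathcal X_t$ with $x_S=x'_S$ and $x_i\ne x'_i$. The two states may come from different experiments. We define
$$\mathrm{cl}_t(S)=\{i\in V:\ (S,i)\text{ has no witness}\}.$$
Thus $i\in\mathrm{cl}_t(S)$ means that one function of $X_S$ gives $X_i$ in all experiments. This property depends only on the tables of $S$, $i$ and their ancestors.

**Theorem 3.1.** *With probability $1-O(1/q)$, the DAGs $H$ that fit are exactly those for which*

1. *$G\cup H$ is acyclic, and*
2. *$\mathrm{pa}_G(j)\subseteq\mathrm{cl}_t(\mathrm{pa}_H(j))$ for every $j$.*

*The two conditions are sufficient for every choice of tables.*

Hence a true edge cannot be reversed, but parents can be exchanged for other variables from which they can be decoded. The proof is in Appendix A.

### 3.3 A matching criterion for edges

To find $\mathrm{cl}_t$, we view a witness as a solution of a system of equations. A *pattern* for $(S,i)$, where $i\notin S$, is a triple $(\Delta,I,I')$ such that:

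- $i\in\Delta\subseteq V\setminus S$;
- $I$ and $I'$ each consist of at most $t$ deterministic nodes;
- every deterministic node in $\Delta\setminus(I\cup I')$ has a parent in $\Delta$.

The set $\Delta$ records where the two runs differ, and $I,I'$ record their overrides. The *unknowns* are $u_v$ for $v\in V$ and $u'_v$ for $v\in\Delta$. For $v\notin\Delta$, the symbol $u'_v$ stands for $u_v$. The *equations* are
$$u_v=f_v(u_{\mathrm{pa}(v)})\quad(v\notin R\cup I),\qquad u'_v=f_v(u'_{\mathrm{pa}(v)})\quad(v\notin R\cup I'),$$
with identical equations counted once.

For a set $F$ of equations, let $U(F)$ be the unknowns occurring in it. The *surplus* of a pattern is $\min_{F\neq\emptyset}(|U(F)|-|F|)$, or $+\infty$ if it has no equations. Let $s_t(S,i)$ be the largest surplus of a pattern. It depends on the graph and on $R$, but not on $q$ or the tables.

**Theorem 3.2.** *Let $i\notin S$ and $s=s_t(S,i)$.*

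1. *If $s\ge1$, then $i\notin\mathrm{cl}_t(S)$ with probability $1-O(1/q)$.*
2. *If $s\le-1$, then $i\notin\mathrm{cl}_t(S)$ with probability $\Theta(q^{s})$.*
3. *If $s=0$, this probability stays bounded away from both $0$ and $1$.*

*Moreover, with probability bounded away from $0$, we have $i\in\mathrm{cl}_t(S)$ simultaneously for all pairs with $s_t(S,i)\le0$.*

As an example, let $i$ be a root, and let $S$ consist of $k\ge2t+1$ deterministic children with no other parents. The best pattern overrides $2t$ different children. Each remaining child contributes two equations and one unknown, while the root contributes two unknowns. Hence $s=2t+2-k$.

Call an edge $i\to j$ *visible*, *critical* or *hidden* according to whether $s_t(\mathrm{pa}(j)\setminus\{i\},i)$ is positive, zero or negative. By Theorems 3.1 and 3.2, the probability that $G$ still fits after deleting the edge tends to $0$ if it is visible, tends to $1$ if it is hidden, and does neither if it is critical.

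### 3.4 Identification guarantees

Next, we determine when the whole graph can be recovered. Let $h\ge1$ bound the number of nodes on any directed path consisting only of deterministic nodes.

**Theorem 3.3.** *Let $t,d\ge1$.*

1. *Suppose $d\le2t+1$. For every $(G,R)$ of in-degree at most $d$, the graph $G$ is the unique fitting DAG with the fewest edges, with probability at least*
$$1-CqN^{d+1}e^{-\alpha q/h^2},$$
*where $C,\alpha>0$ are absolute constants.*
2. *Suppose $d=2t+2$. There are two DAGs of in-degree $d$ on $d+2$ nodes such that, for every estimator based on $\mathcal D_t$, the sum of the two error probabilities stays bounded away from $0$.*
3. *Suppose $d\ge2t+3$. There are two such DAGs for which this sum is at least $1-O(1/q)$.*

Part 1 is non-asymptotic and applies to large graphs: an alphabet whose size is a sufficiently large multiple of $dh^2\log N$ is enough.

The graphs for parts 2 and 3 have a stochastic root $a$, an edge $a\to b$, and a set $Z$ of $d-1$ nodes with parents $a$ and $b$. A last node $y$ has parents $Z\cup\{a\}$ in one graph and $Z\cup\{b\}$ in the other. All non-roots are deterministic. The two graphs have equally many edges, so a preference for sparsity cannot separate them.

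For unbounded in-degree, the maximization over patterns cannot be replaced by a polynomial-time rule unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.4.** *For every fixed $t\ge1$, deciding whether a given edge of $(G,R)$ is visible is NP-complete. It remains NP-hard under the promise that the edge is visible or hidden.*

Theorems 3.2, 3.3 and 3.4 are proved in Appendices B, C and D.

### 3.5 Handling noisy mechanisms

Suppose now that each deterministic node is independently replaced by a uniform value with probability $\epsilon>0$. All probabilities become positive, but the obstruction reappears as a cost in samples.

**Corollary 3.5.** *Let $d\ge2t+3$, and consider the noisy versions of the two graphs above. For any procedure that draws $n$ samples under adaptively chosen interventions with at most $t$ targets, the sum of the two error probabilities is at least*
$$1-n(N\epsilon)^{\lfloor(d-1)/2\rfloor-t}-O(1/q).$$

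The proof is in Appendix E.

## 4 Examples

### 4.1 Common graph structures

The graphs `chain`, `bidiag` and `jungle` of Lippe et al. (2022) have in-degree at most two, so Theorem 3.3 covers them with $t=1$. The graph `full`, which contains $i\to j$ for all $i<j$, behaves differently once its mechanisms are made deterministic.

**Theorem 4.1.** *Let $G$ be `full` with $R=\{1\}$. Let $G_w$ keep only the edges with $j-i\le w$, and put $\delta=N^{2t+1}q^{2t+2-w}$. The random models on $G$ and $G_w$ can be coupled so that they have the same $\mathcal D_t$ with probability at least $1-\delta$.*

The proof is in Appendix E. This bound is informative for small alphabets. Take $t=1$ and $q=10$.

- For $N=25$ and $w=10$, with probability above $0.98$, we can delete 105 of the 300 edges at once and still fit.
- For $N=1000$ and $w=15$, with probability at least $0.99$, fewer than 15,000 of the 499,500 edges suffice.

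As $q\to\infty$, the width $2t+3$ is enough. This resembles the $2m+1$ delay coordinates of Takens (1981), with $m=t+1$ freely chosen values per run.

### 4.2 Anticausal predictors that transfer

ENCO orients edges by the principle that a predictor pointing against the causal direction loses accuracy under interventions. For deterministic variables, this need not hold. Consider a root with five deterministic children and $t=1$. The example in Section 3.3 gives $s=-1$. With probability $1-O(1/q)$, a single function of the children therefore predicts the root without error, in the observational data and under every single-variable intervention.

## 5 Conclusion

We determined what interventions of bounded size reveal about typical models with deterministic variables. They orient the true edges, and they identify all parent sets up to in-degree $2t+1$. Above this threshold, redundancy can hide edges from every method, and a matching criterion determines which ones.

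**Limitations.** The positive result concerns exact distributions and large alphabets. It gives no sample-size guarantee, and does not show that ENCO's optimizer finds the identified graph. We also assume uniformly random tables and no latent confounders. Structured families of mechanisms may have other thresholds.

## References

- T. Akutsu, S. Kuhara, O. Maruyama, S. Miyano. Identification of genetic networks by strategic gene disruptions and gene overexpressions under a Boolean model. *Theoretical Computer Science*, 2003.
- N. Alon, J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.
- Y. Asahiro, J. Jansson, E. Miyano, H. Ono, K. Zenmyo. Approximation algorithms for the graph orientation minimizing the maximum weighted outdegree. *Journal of Combinatorial Optimization*, 2011.
- B. Bollobás. Threshold functions for small subgraphs. *Math. Proc. Cambridge Philos. Soc.*, 1981.
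- P. Brouillard, S. Lachapelle, A. Lacoste, S. Lacoste-Julien, A. Drouin. Differentiable causal discovery from interventional data. *NeurIPS*, 2020.
- Y. Chen, A. Darwiche. Identifying causal effects under functional dependencies. arXiv:2403.04919, 2024.
- S. Compton, K. Greenewald, D. Katz, M. Kocaoglu. Entropic causal inference: Graph identifiability. *ICML*, 2022.
- F. Eberhardt, C. Glymour, R. Scheines. N−1 experiments suffice to determine the causal relations among N variables. *Innovations in Machine Learning*, 2006.
- M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.
- D. Geiger, T. Verma, J. Pearl. Identifying independence in Bayesian networks. *Networks*, 1990.
- A. Hauser, P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 2012.
- L. Li et al. On causal discovery in the presence of deterministic relations. *NeurIPS*, 2024.
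- P. Lippe, T. Cohen, E. Gavves. Efficient neural causal discovery without acyclicity constraints. *ICLR*, 2022. arXiv:2107.10483.
- B. Mazaheri, J. Zhang, C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- F. Takens. Detecting strange attractors in turbulence. *Dynamical Systems and Turbulence*, 1981.
- Y. Yang, M. Nafea, A. Ghassami, N. Kiyavash. Causal discovery in linear structural causal models with deterministic relations. *CLeaR*, 2022.
- R. Yeung, N. Cai. Network error correction, I: Basic concepts and upper bounds. *Communications in Information and Systems*, 2006.

# Supplementary Material

## A Graphs that fit the data

**Lemma A.1.** *With probability at least $1-N^2q^{1-q}$, every fitting DAG has all ancestor relations of $G$.*

*Proof.* It suffices to treat edges $i\to j$ for which $G$ has no other directed path from $i$ to $j$, since these generate all ancestor relations. The other parents of $j$ are then non-descendants of $i$. Under the intervention on $i$, they are independent of $X_i$ and have their observational law $\mu$. Given $X_i=a$, the law of $X_j$ is therefore
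$$\nu_a=\sum_z\mu(z)\,p(\cdot\mid a,z).$$
If a DAG in which $i$ is not an ancestor of $j$ fits, then all $\nu_a$ are equal.

Condition on the tables of all nodes other than $j$, and pick $z_0$ with $\mu(z_0)>0$. Condition also on all cells of $j$ except the cells $(a,z_0)$ with $a\ge2$. Each equality $\nu_a=\nu_1$ now prescribes the content of the cell $(a,z_0)$. All of them hold with probability at most $q^{1-q}$. A union bound over the edges completes the proof. ∎

**Lemma A.2.** *Suppose that $H$ fits and has all ancestor relations of $G$. Let $P=\mathrm{pa}_G(j)$ and $S=\mathrm{pa}_H(j)$. Then $S\subseteq\mathrm{nd}(j)$. Moreover, for all $x,x'\in\mathcal X_t$ with $x_S=x'_S$, the cells $x_P$ and $x'_P$ of $j$ have the same content.*

*Proof.* As $H$ is acyclic, $S$ contains no $G$-descendant of $j$, and $P$ contains no $H$-descendant of $j$. Take a run producing $x$, and let $I$ be its overrides inside $\mathrm{nd}(j)$. Then $j\notin I$ and $p_I(x_{S\cup P})>0$. The local Markov property in the two intervened models gives
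$$p(X_j\mid x_P)=p_I(X_j\mid x_{S\cup P})=p^H(X_j\mid x_S).$$
The same identity holds for $x'$, with the same right-hand side. ∎

**Proof of Theorem 3.1.** For sufficiency, condition 2 provides functions $g_j$ with $x_{\mathrm{pa}_G(j)}=g_j(x_{\mathrm{pa}_H(j)})$ on $\mathcal X_t$. Extend them arbitrarily and set
$$p^H(x_j\mid x_{\mathrm{pa}_H(j)})=p\big(x_j\mid g_j(x_{\mathrm{pa}_H(j)})\big).$$
Fix $|I|\le t$ and a topological order of $G\cup H$. Suppose that the variables before $j$ have the same law in both intervened models. This law is supported on restrictions of states in $\mathcal X_t$, where the two conditionals of $j$ agree. By induction, the joint laws agree.

For necessity, work on the event of Lemma A.1. For a fitting $H$, the union $G\cup H$ lies in the transitive closure of $H$, which gives condition 1.

For each $j$ and $S\subseteq\mathrm{nd}(j)$ with $\mathrm{pa}_G(j)\not\subseteq\mathrm{cl}_t(S)$, choose a witness for a parent outside the closure, using only the tables of $\mathrm{nd}(j)$. It addresses two different cells of $j$, which have equal content with probability at most $1/q$. There are at most $N2^N$ pairs $(j,S)$. Outside an event of probability $O(1/q)$, Lemma A.2 thus excludes all these sets $S$ as parent sets of $j$. ∎

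## B The matching criterion

We use the Lovász local lemma in the following form (Alon & Spencer, 2016, Lemma 5.1.1). Suppose that each event $A$ of a finite family is mutually independent of the other events outside a set $\Gamma(A)$. If numbers $y_A\in[0,1)$ satisfy $\Pr(A)\le y_A\prod_{B\in\Gamma(A)}(1-y_B)$ for all $A$, then none of the events occurs with probability at least $\prod_A(1-y_A)$.

**Proof of Theorem 3.2.** Call an assignment of values to some of the unknowns *admissible* if $u_v\ne u'_v$ whenever $v\in\Delta$ and both are assigned. A witness exists exactly when some pattern has an admissible solution.

Two different equations for the same node $v$ occur only if $v$ has a parent in $\Delta$. For $v\in\Delta$ this is part of the definition of a pattern, and for $v\notin\Delta$ the equations would otherwise be identical. Under an admissible assignment, different equations therefore address different cells. Hence an admissible assignment of $U(F)$ satisfies $F$ with probability exactly $q^{-|F|}$.

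*Upper bound.* Let $s\le-1$. Every pattern has a subsystem $F$ with $|U(F)|-|F|\le s$, and this subsystem has an admissible solution with probability at most $q^s$. The number of patterns does not depend on $q$. So a witness exists with probability $O(q^s)$.

*Lower bound.* Take a pattern of surplus $s$, with unknowns $U$ and equations $\mathcal E$. If $\mathcal E=\emptyset$, a witness always exists. Otherwise let $Y$ count the admissible solutions, so that
$$\mathbb EY\ge2^{-|U|}q^{|U|-|\mathcal E|}.$$

Consider two admissible assignments $\xi,\eta$. Let $F$ be the set of equations whose cell under $\eta$ is also addressed under $\xi$. If $F=\emptyset$, the events that $\xi$ and $\eta$ are solutions are independent. If they require different values in a shared cell, these events are disjoint.

In the remaining case, both are solutions with probability $q^{|F|-2|\mathcal E|}$. Furthermore, $\eta$ gives each unknown in $U(F)$ one of the at most two values that $\xi$ gives to the same node. For fixed $\xi$ and $F$, there are thus $O(q^{|U|-|U(F)|})$ such $\eta$. Summing over $\xi$ and $F$ yields
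$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}=O\Big(\sum_{F\ne\emptyset}q^{|F|-|U(F)|}\Big)=O(q^{-s}).$$
By Cauchy–Schwarz, $\Pr(Y>0)\ge1/(1+O(q^{-s}))$. This proves part 1 and the lower bounds in parts 2 and 3.

*Simultaneous absence of witnesses.* For every pair with $s_t(S,i)\le0$ and each of its patterns, choose a nonempty $F$ with $|U(F)|\le|F|$. Let $K$ be the number of chosen subsystems. A *bad event* states that a particular admissible assignment satisfies one of them. Each bad event has probability at most $1/q$, and their probabilities sum to at most $K$.

Each bad event involves at most $2N$ cells. Deterministic nodes have parents, so requiring an equation to address a given cell fixes at least one unknown. The bad events that share a cell with a given bad event therefore have total probability $O(1/q)$.

For large $q$, the local lemma applies with $y_A=2\Pr(A)$. No bad event occurs with probability at least $\prod_A(1-2\Pr(A))\ge e^{-4K}$, and then none of these pairs has a witness. This proves the last statement and completes part 3. ∎

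The following count bounds the surplus from above. Let $\partial\Delta$ be the set of deterministic nodes outside $\Delta$ that have a parent in $\Delta$.

**Lemma B.1.** *For a pattern, put $\beta=|R|+|R\cap\Delta|+2t-|\partial\Delta|$. If $\beta\le1$, its surplus is at most $\beta$.*

*Proof.* We count unknowns minus equations node by node. The stochastic nodes contribute $|R|+|R\cap\Delta|$. Suppose that a deterministic node belongs to $k$ of the two sets $I,I'$. It contributes $k$ if it lies in $\Delta$, $k-1$ if it lies in $\partial\Delta$, and at most $k$ otherwise. Hence $|U|-|\mathcal E|\le\beta$. Since $|U|\ge2$, the set $\mathcal E$ is nonempty, and we may take $F=\mathcal E$. ∎

## C The in-degree threshold

### C.1 Identification for $d\le2t+1$

Put $n=\lceil q/(4h)\rceil$. The proof has three steps.

- **Step 1.** Many distinct values survive along a deterministic path.
- **Step 2.** Every set of at most $2t+1$ nodes has a witness, even if some values are forbidden.
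- **Step 3.** A collection of such witnesses excludes every competing parent set.

**Lemma C.1.** *Fix the prescriptions of $n$ runs in advance, with distinct prescribed values at a node $v_0$. Let $v_0\to v_1\to\dots\to v_k$ be a path whose nodes after $v_0$ are deterministic and not overridden. With probability at least $1-e^{-n/12}$, at least $n/2$ of the runs are pairwise different at every node of the path.*

*Proof.* Reveal the tables in topological order. Runs that differ at $v_{l-1}$ address different cells of $v_l$. Reveal these cells one at a time, and discard a run if its value repeats that of a run already kept at this node.

There are at most $hn$ trials, each causing a discard with conditional probability at most $(n-1)/q\le1/(4h)$. The number of discards is thus stochastically dominated by a binomial variable of mean $n/4$. By the Chernoff bound, it exceeds $n/2$ with probability at most $e^{-n/12}$. ∎

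**Lemma C.2.** *There are absolute constants $C_0,\alpha_0>0$ with the following property. Let $|S|\le2t+1$ and $i\notin S$, and fix $B\subseteq[q]$ with $|B|\le n/8$. With probability at least $1-C_0e^{-\alpha_0q/h^2}$, there is a witness $x,x'$ for $(S,i)$ with $x'_i\notin B$.*

*Proof.* By enlarging $C_0$, we may assume $n\ge16$, which implies $q\ge2n$. Let $W$ be the set of nodes other than $i$ that can be reached from $i$ along a directed path whose nodes after $i$ are deterministic. Put $T=S\cap W$.

For a run $x$ without overrides, let $x[b]$ be the run that prescribes $X_i=b$ and keeps the values of all other stochastic nodes. It has at most one override. The runs $x$ and $x[b]$ agree outside $W\cup\{i\}$, and this remains true after further overrides inside $W$.

To *repair* a deterministic node in a pair of runs, override it in one run with the value it has in the other. Repairs made in topological order do not affect earlier nodes, and each can be charged to either run. We can therefore afford $2t$ overrides in total.

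*Case $|T|\le2t-1$.* Take any $x$ without overrides and any $b\notin B\cup\{x_i\}$. Repairing all of $T$ in the pair $x,x[b]$ gives the witness.

For the other two cases, let $c$ be the first node of $T$ in topological order. Follow parents backwards from $i$ to the first stochastic node $v_0$, taking $v_0=i$ if $i\in R$. This gives a path from $v_0$ through $i$ to $c$ whose nodes after $v_0$ are deterministic. For $a\in[n]$, let $x^a$ be the run without overrides in which $X_{v_0}=a$ and all other stochastic nodes equal $1$.

Apply Lemma C.1 to this path with $c$ removed. Outside an event of probability $e^{-n/12}$, at least $n/2$ of the runs have distinct values at $i$ and address distinct cells of $c$. We select these *surviving* runs using only the tables before $c$.

*Case $|T|=2t+1$.* Here $S=T$. A number $k\ge3n/8$ of the surviving runs have $x^a_i\notin B$. Their values at $c$ are independent and uniform, so they are all different with probability at most $\exp(-\binom k2/q)$. If two coincide, repair the other $2t$ nodes of $T$ in that pair. This gives the witness.

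*Case $|T|=2t$.* It suffices to find $a$ and $b\notin B\cup\{x^a_i\}$ such that $x^a$ and $x^a[b]$ agree at $c$. We then repair the remaining $2t-1$ nodes of $T$.

Choose $k=\lfloor n/8\rfloor$ surviving runs by a fixed rule, and *mark* the $k$ cells of $c$ that they address. Fix a set $B'\subseteq[q]\setminus B$ of size $n$. For each $a\in[n]$, apply Lemma C.1 to the runs $x^a[b]$, $b\in B'$, and the path from $i$ to $c$. Outside an event of probability $ne^{-n/12}$, each of these $n$ families takes at least $n/2$ values at $c$. In that case:

$(*)$ For each chosen $a$, the *unmarked* cells of $c$ addressed by the runs $x^a[b]$, $b\in B'$, hold at least $3n/8$ different values.

Property $(*)$ depends only on the tables before $c$ and on the unmarked cells. Given these, the marked cells are independent and uniform. On $(*)$, each marked cell matches one of its associated values with probability at least $3n/(8q)$. All of them miss with probability at most $\exp(-3nk/(8q))$. A match gives agreement at $c$ through two different cells, which forces $b\ne x^a_i$.

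In both cases, the failure probability is at most $(n+1)e^{-n/12}+e^{-\gamma n^2/q}$ for an absolute constant $\gamma>0$. Since $n\ge q/(4h)$, the claim follows. ∎

**Proof of Theorem 3.3, part 1.** We may assume $\alpha_0\le1/32$. Put $\alpha=\alpha_0/3$ and
$$L=\Big\lfloor\frac{\alpha q}{h^2\ln q}\Big\rfloor,$$
so that $2L\le n/8$. Fix $j$, its parent set $P$, and a set $S\subseteq\mathrm{nd}(j)$ with $|S|\le|P|$ and $S\ne P$. Choose $i\in P\setminus S$.

Apply Lemma C.2 within $\mathrm{nd}(j)$ to all sets $B$ of size $2L$. There are at most $q^{2L}\le e^{2\alpha q/h^2}$ of them. Outside an event of probability $C_0e^{-\alpha q/h^2}$, we can thus choose $L$ witnesses in turn, each with a value $x'_i$ that occurs at node $i$ in no earlier witness.

Each of these witnesses addresses two different cells of $j$, one of which is new. The table of $j$ is independent of their choice. The probability that all $L$ pairs of cells have equal contents is therefore at most $q^{-L}\le qe^{-\alpha q/h^2}$.

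Take a union bound over the at most $N^{d+1}$ pairs $(j,S)$, and add the failure probability of Lemma A.1. The total is at most $CqN^{d+1}e^{-\alpha q/h^2}$. Outside these events, Lemma A.2 shows that every fitting $H$ satisfies, for each $j$,
$$\mathrm{pa}_H(j)=\mathrm{pa}_G(j)\qquad\text{or}\qquad|\mathrm{pa}_H(j)|>|\mathrm{pa}_G(j)|.$$
Hence every fitting $H\ne G$ has more edges than $G$. ∎

### C.2 Non-identification for $d\ge2t+2$

**Proof of Theorem 3.3, parts 2 and 3.** Give the two models the same tables on their common subgraph $\{a,b\}\cup Z$, and compute surpluses in that subgraph.

- For $(Z\cup\{b\},a)$, necessarily $\Delta=\{a\}$, and $|\partial\Delta|=d$.
- For $(Z\cup\{a\},b)$, necessarily $\Delta=\{b\}$, and $|\partial\Delta|=d-1$.

In both cases, Lemma B.1 gives $s_t\le2t+2-d$. Let $\mathcal A$ be the event that neither pair has a witness. By Theorem 3.2, $\Pr(\mathcal A)$ is bounded away from zero if $d=2t+2$, and equals $1-O(1/q)$ if $d\ge2t+3$.

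On $\mathcal A$, each of $x_{Z\cup\{a\}}$ and $x_{Z\cup\{b\}}$ determines the entire state of the subgraph, among the states reachable with at most $t$ overrides. In both models, different reachable states thus address different cells of $y$. Couple the two tables of $y$ by giving each reachable state the same independent uniform value in both. Then the models have identical $\mathcal D_t$ on $\mathcal A$. An estimator can be right for only one of them, so its two error probabilities sum to at least $\Pr(\mathcal A)$. ∎

## D Complexity of the criterion

**Proof of Theorem 3.4.** By Hall's theorem, a pattern has positive surplus exactly when, after duplicating any one equation, the equations can be matched to distinct unknowns occurring in them. This can be checked in polynomial time, so the problem is in NP.

For hardness, we reduce from Monotone 3SAT, in which the literals of each clause are all positive or all negative. This problem is NP-complete (Garey & Johnson, 1979, problem LO2).

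*From formulas to schedules.* Let the formula have $m$ clauses, without repeated literals within a clause. Create a machine of capacity $m$ for each literal, and a machine of capacity $k-1$ for each clause with $k$ literals. There are two kinds of jobs:

- Each variable gives a job of weight $m$, to be placed on one of its two literals.
- Each occurrence of a literal in a clause gives a job of weight $1$, to be placed on that literal or on that clause.

A placement within all capacities exists exactly when the formula is satisfiable. Given a satisfying assignment, put each variable job on the false literal. For each clause, send one true occurrence to its literal and keep the others on the clause. Conversely, given a placement, declare false the literals holding variable jobs. These machines are full. Each clause must send an occurrence to some literal, which is therefore true.

Call the positive literals and negative clauses *light* machines, and the others *heavy*. Every job $e$ has one light and one heavy option. Write $w_e$ for its weight, $w_*$ for the total weight, and $c_\mu$ for the capacity of machine $\mu$. Put
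$$M=2t+4,\qquad K=2Mw_*+2t+2.$$

*From schedules to graphs.* The stochastic nodes are a root $i$ and a set of roots $Z_\mu$ for each machine. We take $|Z_\mu|=Mc_\mu+1$ if $\mu$ is light and $|Z_\mu|=Kc_\mu+1$ if it is heavy. Each job $e$ has two layers of deterministic nodes:

- $A_e$ has $Mw_e$ nodes, whose parents are $i$ and all roots of the light option of $e$.
- $B_e$ has $Kw_e$ nodes, whose parents are all of $A_e$ and all roots of the heavy option of $e$.

Let $S$ be the union of all $Z_\mu$ and all $B_e$. The graph has polynomial size.

*A feasible placement gives $s_t(S,i)\ge1$.* Take $I=I'=\emptyset$. Let $\Delta$ consist of $i$ and the layers $A_e$ of the jobs placed on heavy machines. Then $\partial\Delta$ consists of $A_e$ for jobs on light machines and $B_e$ for jobs on heavy machines.

Match each equation to its left-hand unknown, except for the second equation at each node of $\partial\Delta$. Match these second equations to distinct roots of the machine that holds the job. The capacities allow this and leave an unmatched root in every $Z_\mu$. Every equation contains a whole set $Z_\mu$, so $|U(F)|\ge|F|+1$ for every nonempty $F$.

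*Without a feasible placement, $s_t(S,i)\le-1$.* Take any pattern. Place $e$ on its light option if $A_e\cap\Delta=\emptyset$, and on its heavy option otherwise. Some machine $\mu$ is overloaded.

If $\mu$ is light, the layers $A_e$ of its jobs consist of $k\ge M(c_\mu+1)$ nodes of $\partial\Delta$. Their equations $F$ number at least $2k-2t$ and involve at most $k+|Z_\mu|+2$ unknowns. Hence
$$|U(F)|-|F|\le2t+3-M=-1.$$

If $\mu$ is heavy, the layers $B_e$ of its jobs consist of $k\ge K(c_\mu+1)$ nodes of $\partial\Delta$. Their equations $F$ number at least $2k-2t$ and involve at most $k+|Z_\mu|+2Mw_*$ unknowns. Hence
$$|U(F)|-|F|\le2t+1+2Mw_*-K=-1.$$

Finally, add a sink $j$ with parents $S\cup\{i\}$. This does not affect whether $(S,i)$ has a witness, so by Theorem 3.2 it does not change the sign of $s_t(S,i)$. The edge $i\to j$ is visible if the formula is satisfiable, and hidden otherwise. ∎

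## E Noisy mechanisms and the full graph

**Proof of Corollary 3.5.** Put $t'=\lfloor(d-3)/2\rfloor\ge t$. By Appendix C.2, the two noise-free models can be coupled to have the same $\mathcal D_{t'}$ with probability $1-O(1/q)$.

Noise acts as an additional uniform intervention on a random set $J$ of nodes, and $J$ has the same law in both models. When the models have the same $\mathcal D_{t'}$, two samples from the same experiment can thus be coupled to agree whenever $|J|\le t'-t$. The opposite event has probability at most $(N\epsilon)^{t'-t+1}$.

Couple the $n$ samples in turn, using the same internal randomness for the procedure. It chooses the same experiments until the samples first differ, and returns the same graph if they never do. A union bound and the identity $t'+1=\lfloor(d-1)/2\rfloor$ give the claim. ∎

**Proof of Theorem 4.1.** Fix $j>w+1$, the window $S=\{j-w,\dots,j-1\}$, and two override sets of size at most $t$. The two runs in `full` have at most $2t+2$ prescribed values in total. Choose these independently and uniformly.

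Suppose that the runs differ before the window. Given the past, they agree at each window node with probability $1/q$. Indeed, either one of the two values is a fresh prescribed value, or the values are read from different cells. Hence the expected number of prescriptions for which the runs differ before the window and agree on it is at most $q^{2t+2-w}$.

There are at most $N^{2t+1}$ choices of $j$ and the override sets. So with probability at least $1-\delta$, every window determines the whole prefix $(x_1,\dots,x_{j-1})$ on $\mathcal X_t$.

Now build the two random models node by node, starting from the same root distribution. Suppose that they agree under all interventions with at most $t$ targets on the first $j-1$ nodes, and that the parents of $j$ in $G_w$ determine the reachable prefix. The latter is automatic for $j\le w+1$. In both models, different reachable prefixes then address different cells of $j$. Give corresponding cells the same uniform value, and fill all other cells independently. This extends the agreement to node $j$.

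If some window fails to determine its prefix, complete the two models independently. This happens with probability at most $\delta$. ∎
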